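# Slow Emergence of the Implicit Geometry of Next-token Prediction: From Sparsity Patterns to Triply Exponential Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider next-token prediction (NTP) with unconstrained features and embedding dimension at least the vocabulary size $V$. Zhao, Behnia, Vakilian and Thrampoulidis showed that, as the regularization $\lambda$ vanishes, the logits align with a solution of a nuclear-norm max-margin problem. We determine how slow this alignment can be. The distance to the set of max-margin directions is always bounded by a power of $1/\log(1/\lambda)$, and the best exponent valid for all training sets on at most $V$ tokens is $2^{-\Theta(V)}$. The lower bound uses explicit training sets with $O(V)$ samples, supports of bounded size, and a single context with non-uniform next-token probabilities. On these sets, a word analogy that is exact in every max-margin solution is still violated by a constant relative amount when $1/\lambda$ is triply exponential in $V$. Three exponentials, of a polynomial in the data size, always suffice. The construction also shows that every nonempty bounded rational spectrahedron is a linear image of the max-margin word geometries of some sparsity pattern. The results concern the regularization path in the worst case, and the absolute constants are large.

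## 1 Introduction

A language model trained by next-token prediction scores token $z$ in context $j$ by the inner product of a word embedding $w_z$ and a context embedding $h_j$. Zhao et al. (2024) asked which geometry the loss imposes on these vectors when they are free parameters of dimension $d\ge V$. They described the logits at small ridge penalty $\lambda$ as

$$L_\lambda\approx L^{\rm in}+t(\lambda)\,L^{\rm mm},\qquad t(\lambda)\to\infty. \tag{1}$$

The sparse matrix $L^{\rm in}$ records next-token frequencies. The dominant matrix $L^{\rm mm}$ solves a semidefinite program, NTP-SVM, which sees only which tokens follow which contexts.

Their theorems are asymptotic. To use $L^{\rm mm}$ as a prediction for a trained model, one needs to know:

<p align="center"><i>How small must λ be before the embeddings have the max-margin geometry?</i></p>

Linear classification suggests an error of about $1/\log(1/\lambda)$, with a nearly bounded remainder in (1). We show that no fixed power of $1/\log(1/\lambda)$ bounds the error for all training sets, and that the remainder can grow almost as fast as the leading term.

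### 1.1 Methodology

The lower bound combines three ideas.

The first is a *rigid block*: a sparsity pattern with a unique max-margin geometry, whose copies can be rotated against each other at no cost. This takes some care, because NTP-SVM constrains every token–context pair, including pairs from different blocks.

The second is an *encoding*. By adding tokens of one block to the supports of another, we impose chosen inequalities on the angles between blocks. We use it to build a geometry that can be deformed by $s$ at a cost of only $s^{2^{k+2}}$.

The third is a *force* that moves the regularization path along this cheap deformation. We give two contexts the same support but different frequencies. Fitting both requires either separating their embeddings or deforming the word embeddings, and the deformation is cheaper.

### 1.2 Summary of findings

Write $R=\log(1/\lambda)$. All findings concern unconstrained features with $d\ge V$.

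**(F1) Slow alignment.** For every $k$ there is a training set of size $O(k)$ whose directional error is $\Omega(R^{-2^{-k}})$. The remainder in (1) is $\Omega(R^{1-2^{-k}})$ for every choice of $t(\lambda)$ and $L^{\rm mm}$ (Theorem 1).

**(F2) Sensitivity to one context.** Making the frequencies of one context of this training set uniform, without changing any support, makes the error polynomially small in $\lambda$ (Proposition 1).

**(F3) Upper bounds.** Every training set has error $O(R^{-2^{-V-1}})$. For any fixed accuracy, it suffices that $1/\lambda$ be triply exponential in a polynomial of the data size (Theorem 2).

**(F4) Universality.** The max-margin word geometries of a sparsity pattern can project onto any nonempty bounded rational spectrahedron (Theorem 3).

## 2 Related work

Three lines of work are closest to ours.

First, Thrampoulidis (2024) derived the implicit bias of NTP with fixed context embeddings. Zhao et al. (2024) treated trainable embeddings, extending the one-hot analysis of Thrampoulidis et al. (2022). Later work reads semantics off the resulting geometry (Zhao & Thrampoulidis, 2025), studies transient geometry (Zhao et al., 2026), and solves symmetric instances (Du et al., 2026). We know of no earlier upper or lower bound on the rate in (1) for general sparsity patterns.

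Second, rates are known in simpler settings. Regularization paths converge to max-margin predictors (Rosset et al., 2003), and gradient descent on separable linear classification has directional error $O(\log\log t/\log t)$ at time $t$ (Soudry et al., 2018). For one-hot data with two class sizes, Hong & Ling (2023) obtain an $O(1/\log n)$ rate with unconstrained features when $\lambda$ scales as $1/n$. Theorem 1 rules out such a universal exponent for NTP.

Finally, we draw on the theory of degenerate semidefinite programs. Sturm (2000) proved error bounds with exponentially small Hölder exponents and showed by repeated squaring that they are sharp. Our upper bound on the exponent adapts his argument. Tanigawa (2017) found matrix completion problems of linear singularity degree, and our Lemma 2 is a chain of the same kind. Sremac et al. (2021) relate singularity degree to slow central paths, and Zhou & So (2017) show that Lipschitz error bounds can fail under nuclear-norm regularization. In these works the linear constraints or measurements may be chosen freely. Our contribution is to produce the degeneracy from a fully specified binary pattern, and to prove that the cross-entropy path is slowed by it.

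## 3 Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\mathbb S$ for the softmax, and $e_i$ for the standard basis vectors.

### 3.1 The regularization path

A training set has $V$ tokens and $m$ distinct contexts. Token $z$ follows context $j$ exactly $n_{zj}$ times. Put $n_j=\sum_z n_{zj}\ge1$, $n=\sum_j n_j$, $\hat p_{zj}=n_{zj}/n_j$ and $\mathcal S_j=\{z:n_{zj}>0\}$. We assume that some support $\mathcal S_j$ is a proper subset of the vocabulary.

For logits $L=[\ell_1,\dots,\ell_m]$, the cross-entropy exceeds the empirical entropy by $E(L)/n$, where

$$E(L)=\sum_j n_j\,{\rm KL}\big(\hat p_j\,\|\,\mathbb S(\ell_j)\big).$$

Let $\Phi(W,H)=\frac12(\|W\|^2+\|H\|^2)$ for $W\in\mathbb R^{V\times d}$ and $H\in\mathbb R^{d\times m}$. Throughout, $d\ge V$, and $(W_\lambda,H_\lambda)$ is any minimizer of

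$$J(W,H)=E(WH)+n\lambda\,\Phi(W,H). \tag{NTP-UFM}$$

Up to scaling and an additive constant, this is the objective of Zhao et al. (2024). We set $L_\lambda=W_\lambda H_\lambda$.

**Fact 1** (see Zhao et al., 2024, Lemma 1 and its proof). *If $L=WH$, then $\Phi(W,H)\ge\|L\|_*$. Equality holds exactly when $WW^\top=(LL^\top)^{1/2}$ and $H^\top H=(L^\top L)^{1/2}$.*

We call such a factorization *balanced*. Every $L$ has one because $d\ge V$. Hence $(W_\lambda,H_\lambda)$ is balanced, and $L_\lambda$ minimizes $E(L)+n\lambda\|L\|_*$.

### 3.2 NTP-SVM and the directional error

Let $\mathcal K$ be the set of matrices $L$ such that, in each column, the in-support logits are equal and exceed every off-support logit by at least $1$. The max-margin problem is

$${\rm OPT}=\min_{L\in\mathcal K}\|L\|_*. \tag{NTP-SVM}$$

Let $\mathcal M$ be its set of minimizers. The matrix $L^{\rm in}$ vanishes off the supports. On $\mathcal S_j$, its $j$-th column is $\log\hat p_j$ shifted to have mean zero.

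**Definition 1.** The directional error is

$${\rm err}(\lambda)=\min_{L^{\rm mm}\in\mathcal M}\left\|\frac{L_\lambda}{\|L_\lambda\|_*}-\frac{L^{\rm mm}}{\rm OPT}\right\|.$$

Theorem 1 of Zhao et al. (2024) gives ${\rm err}(\lambda)\to0$.

## 4 Analysis of the convergence rate

All proofs are in Appendix A.

### 4.1 Lower bound

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for every $k\ge1$. There is a training set with $V=2^{32}(23k+7)$, with $V\le n\le Ck$, and with supports of size at most $C$. All of its next-token distributions but one are uniform on their supports. It has four tokens $z_1,\dots,z_4$ with these properties.*

*(i) In every balanced factorization of every $L^{\rm mm}\in\mathcal M$,*

$$w_{z_1}-w_{z_2}=w_{z_3}-w_{z_4}.$$

*(ii) For all $\lambda\le n^{-C}$, the rows of $W_\lambda$ satisfy*

$$\|w_{z_1}-w_{z_2}-w_{z_3}+w_{z_4}\|^2\ \ge\ c\,R^{-2^{-k}}\cdot\frac{\|W_\lambda\|^2}{V}.$$

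*(iii) For all $\lambda\le n^{-C}$,*

$${\rm err}(\lambda)\ge\frac cV\,R^{-2^{-k}},\qquad \inf_{t\in\mathbb R,\ L^{\rm mm}\in\mathcal M}\|L_\lambda-L^{\rm in}-tL^{\rm mm}\|\ge c\,R^{1-2^{-k}}.$$

The constants do not depend on $k$, so the theorem describes a long plateau. Throughout the range

$$\exp\big(-2^{2^k}\big)\le\lambda\le n^{-C},$$

the squared defect of the analogy is at least $c/2$ times the mean squared norm of a word embedding. Meanwhile the cross-entropy is within $2n\lambda$ of the entropy, by Lemma 4(a) below.

The sparsity pattern alone does not cause the delay.

**Proposition 1.** *In the training set of Theorem 1, replace the counts of the exceptional context by those of a uniform context with the same support. Then ${\rm err}(\lambda)=O(\lambda^{\epsilon})$ for some $\epsilon=\epsilon(k)>0$.*

Thus the bounded component $L^{\rm in}$, although orthogonal to $L^{\rm mm}$, can govern the speed at which $L^{\rm mm}$ emerges.

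### 4.2 Upper bounds

**Theorem 2.** *Consider any training set, and let $N=V+n$.*

*(i) ${\rm err}(\lambda)=O\big(R^{-2^{-V-1}}\big)$ as $\lambda\to0$, with a constant depending on the training set.*

*(ii) There is an absolute constant $C$ such that, for $0<\delta\le\frac12$, we have ${\rm err}(\lambda)\le\delta$ whenever $R\ge(1/\delta)^{2^{CN^4}}$.*

**Corollary 1.** *Consider the exponents $\epsilon$ for which ${\rm err}(\lambda)=O(R^{-\epsilon})$ holds on every training set with at most $V$ tokens. Their supremum is $2^{-\Theta(V)}$ as $V\to\infty$.*

### 4.3 On the solution set of NTP-SVM

#### 4.3.1 A rigid block

Let $\mathcal Y$ be the set of vectors in $\{0,\pm1\}^{32}$ with exactly eight nonzero entries. Fix a positive integer $M$.

**Definition 2.** Let $\mu$ divide $M$. A *block* with parameter $\mu$ has one token for each $x\in\{\pm1\}^{32}$, and $\mu^2$ contexts of each *type* $y\in\mathcal Y$. A context of type $y$ is followed $M/\mu$ times by each token $x$ with $\langle x,y\rangle=8$.

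Let $y_j$ be the type of context $j$, and set

$$B[x,j]=\langle x,y_j\rangle,\qquad \nu_i=2^8\binom{32-i}{8-i},\qquad \omega=\sqrt{2^{32}\nu_1},\qquad \kappa=2^{-32}\omega.$$

The matrix $B$ has 32 nonzero singular values, all equal to $\mu\omega$.

**Lemma 1.** *Regard a block as a training set on its own.*

*(i) Its NTP-SVM has the unique solution $B/2$.*

*(ii) For $r>0$, the matrix $rB$ minimizes $E(L)+\Lambda\|L\|_*$, where*

$$\Lambda=2^{-8}M\omega\,(1-\tanh r). \tag{2}$$

Relation (2) does not involve $\mu$, so all blocks grow at the same speed. Also, $B$ equals $8$ on the supports, and its largest off-support entry is $6$. A token from another block can therefore have any logit below $6$ without affecting the margin.

For $U\in\mathbb R^{d\times32}$ with orthonormal columns, we say the block is *placed at scale $r$ with frame $U$* if

$$w_x=\sqrt{r\kappa\mu}\;Ux,\qquad h_j=\sqrt{r/(\kappa\mu)}\;Uy_j. \tag{3}$$

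This factorization of $rB$ has $\Phi=32r\mu\omega=\|rB\|_*$. By Fact 1, every balanced factorization of $rB$ has the same joint Gram matrix, and so has the form (3).

#### 4.3.2 Encoding inequalities between unit vectors

**Definition 3.** A *system* consists of finitely many unknown unit vectors $v_\alpha$, in any dimension, and constraints

$$\langle v_\alpha,\sigma v_{\alpha'}\rangle\ge\gamma,\qquad \alpha\ne\alpha',\quad \sigma\in\{\pm1\},\quad \gamma\in\mathbb Q\cap[-\tfrac45,1].$$

Each unknown occurs in at most 30 constraints.

The *encoding* of a system is the disjoint union of the blocks below, with some supports enlarged. Each token added to a context of a block with parameter $\mu$ gets count $M/\mu$.

- **Variable blocks.** Each unknown has a block with parameter $\mu_0$. Each of its occurrences in a constraint is assigned its own coordinate in $\{2,\dots,31\}$.

- **Probe blocks.** Consider a constraint with assigned coordinates $i$ in block $\alpha$ and $i'$ in block $\alpha'$, and let $\beta=\sqrt{1+\gamma/2}$. For each $(\eta,\eta')\in\{\pm1\}^2$ there is a block with parameter $\mu_0\beta^2/64$. To each of its contexts with $y_1\ne0$, add the tokens of block $\alpha$ with $(x_1,x_i)=y_1(1,\eta)$ and the tokens of block $\alpha'$ with $(x_1,x_{i'})=y_1(\sigma,\eta')$.

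- **An optional gauge block.** Two variable blocks may be singled out. The gauge has parameter $\mu_0\beta^2/64$ with $\beta=1/\sqrt2$. To each of its contexts with $y_1\neq0$, add the tokens of these two blocks with $x_{32}=y_1$.

We choose $\mu_0$ and $M$ so that all parameters are integers dividing $M/2$. In variable block $\alpha$, let $z_\alpha^+$ be the all-ones token and let $z_\alpha^-$ be that token with its first coordinate flipped.

**Proposition 2.** *Encode a satisfiable system, with or without a gauge. Then ${\rm OPT}=16\omega\sum_{\rm blocks}\mu$. As $(W,H)$ ranges over the balanced factorizations of elements of $\mathcal M$, the Gram matrices of the vectors*

$$(w_{z_\alpha^+}-w_{z_\alpha^-})/\sqrt{2\kappa\mu_0}$$

*range over exactly the Gram matrices of the solutions of the system.*

**Theorem 3.** *Let $\mathcal C$ be a nonempty bounded subset of the positive semidefinite cone defined by rational linear equations. There are a training set and a linear map that sends its set of max-margin word Gram matrices $\{(LL^\top)^{1/2}:L\in\mathcal M\}$ onto $\mathcal C$.*

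### 4.4 The training set of Theorem 1

Take unknowns $a_0,\dots,a_k$, $u_0,\dots,u_k$ and $b_1,\dots,b_k$. Impose $\langle u_0,a_0\rangle\ge1$ and, for $1\le i\le k$,

$$\begin{gathered}\langle a_{i-1},a_i\rangle\ge0,\qquad \langle b_i,a_i\rangle\ge\tfrac45,\qquad \langle b_i,-a_{i-1}\rangle\ge\tfrac35,\\ \langle u_{i-1},u_i\rangle\ge0,\qquad \langle u_i,b_i\rangle\ge\tfrac45.\end{gathered} \tag{4}$$

**Lemma 2.** *This system is satisfiable, and every solution has $u_k=a_k$. For every $s\in[0,1]$ there are unit vectors satisfying (4) with*

$$\langle u_0,a_0\rangle\ge1-s^{2^{k+1}},\qquad \|u_k-a_k\|^2\ge s^2/2.$$

Encode the system with $\mu_0=640$ and a gauge on the blocks of $u_k$ and $a_k$. All parameters lie in $\{5,10,13,14,15,640\}$, so we can take $M$ to be an absolute constant. There are $(3k+2)+4(5k+1)+1=23k+7$ blocks.

Pick two gauge contexts $j^*,j^\circ$ of the same type, with $y_1=1$. In context $j^*$ only, multiply the counts of the added tokens by $2^{x_1}$ in the block of $u_k$, and by $2^{-x_1}$ in the block of $a_k$. Finally, let

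$$(z_1,z_2,z_3,z_4)=(z^+_{u_k},z^-_{u_k},z^+_{a_k},z^-_{a_k}).$$

The mechanism is a trade-off. Separating $u_k$ from $a_k$ by $s$ adds $O(Rs^{2^{k+2}})$ to $\Phi$. Fitting both $j^*$ and $j^\circ$ then adds about $1/(Rs^2)$. The second cost pushes $s$ up, and the first offers almost no resistance.

## 5 Concluding remarks: Limitations and future work

The convergence theorem of Zhao et al. (2024) can be given a rate, but in general only one with an exponent exponentially small in $V$. A better rate needs assumptions on the data. Bounded supports and bounded frequency ratios are not enough.

Our results have three limitations. First, a block has $2^{32}$ tokens, so the examples do not describe vocabularies of practical size. It would be useful to find small examples, and conditions met by natural text that give the rate $1/R$. Second, we analyze minimizers of the regularized loss and make no claim about unregularized gradient descent. Third, the upper bounds control the distance to $\mathcal M$ rather than to a particular limit point. They also leave a constant factor in the exponent $2^{-\Theta(V)}$, and a polynomial gap at the top of the triple exponential.

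## A Proofs

For a block $\alpha$ of an encoding, $W_\alpha$ and $H_\alpha$ denote its embeddings, $L_\alpha=W_\alpha H_\alpha$ is its diagonal block of logits, and $E_\alpha$ is its excess loss as a training set on its own. Note that $\Phi(W,H)=\sum_\alpha\Phi(W_\alpha,H_\alpha)$.

### A.1 Proof of Lemma 1

For $I\subseteq[32]$ with $1\le|I|\le8$, let $\chi_I(x)=\prod_{i\in I}x_i$ and $\psi_I(j)=\prod_{i\in I}y_{j,i}$. Both families are orthogonal, as one sees by flipping a coordinate in $I\triangle I'$. Their norms are $\|\chi_I\|=2^{16}$ and $\|\psi_I\|=\mu\sqrt{\nu_{|I|}}$, and $B=\sum_{|I|=1}\chi_I\psi_I^\top$. Since $\nu_{i+1}/\nu_i=(8-i)/(32-i)<1/4$ for $i\ge1$,

$$i\sqrt{\nu_i/\nu_1}<i\,2^{1-i}\le1\qquad(2\le i\le8). \tag{5}$$

**Statement (ii).** Put $\rho=\tanh r$. The softmax of a column of $rB$ of type $y$ is $2^{-32}\prod_i(1+\rho x_iy_i)$. The label vector is the same expression at $\rho=1$. As $n_j=2^{24}M/\mu$, we get $-\nabla E(rB)=\Lambda A_r$, where

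$$A_r=\frac1{\mu\omega}\sum_I\frac{1-\rho^{|I|}}{1-\rho}\,\chi_I\psi_I^\top .$$

The terms with $|I|=1$ form the polar factor of $B$. The other terms are orthogonal to it on both sides. Their singular values are below $1$ by (5), because $(1-\rho^i)/(1-\rho)\le i$. So $A_r$ is a subgradient of the nuclear norm at $rB$, which proves optimality.

**Statement (i).** Let

$$A=\frac1{\mu\omega}\sum_I|I|\,\chi_I\psi_I^\top .$$

Then $\mu\omega A[x,j]$ is the derivative of $\prod_i(1+\rho x_iy_{j,i})$ at $\rho=1$. It equals $2^{10}$ if $\langle x,y_j\rangle=8$, equals $-2^7$ if $\langle x,y_j\rangle=6$, and vanishes otherwise. The columns of $A$ sum to zero, and $\|A\|_{\rm op}=1$ by (5).

For feasible $L$, the number $\langle A,L\rangle$ is therefore a positive combination of margins that all equal $1$ at $B/2$. Hence

$$\|L\|_*\ge\langle A,L\rangle\ge\langle A,B/2\rangle=\|B/2\|_* .$$

If equality holds, the singular vectors of $L$ lie in the top singular spaces of $A$. By (5), this means $L[x,j]=x^\top Zy_j$ for some $32\times32$ matrix $Z$.

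Equality of the in-support logits gives $(Zy)_i=0$ whenever $y_i=0$. For $i'\ne i$, choose such a $y$ with $y_{i'}\ne0$ and flip the sign of $y_{i'}$. This gives $Z_{ii'}=0$. The margin constraints then give $Z_{ii}\ge1/2$, and $\|L\|_*=\mu\omega\operatorname{tr}Z$ forces $Z=I/2$. ∎

### A.2 Proof of Proposition 2

We first build embeddings from vectors that may violate the system.

**Lemma 3.** *Let $r>0$. Let $v_\alpha$ be unit vectors with span $\mathcal U$, such that $g=\langle v_\alpha,\sigma v_{\alpha'}\rangle\ge-4/5$ for every constraint. The encoding has embeddings in $\mathbb R^V$ with these properties.*

*(a) Every diagonal block of logits equals $rB$, and every in-support logit equals $8r$. Every off-support logit outside the diagonal blocks is at most $5.7r$.*

*(b) $\Phi\le32r\omega\sum_{\rm blocks}\mu+4r\omega\mu_0\sum_{\rm constraints}(\gamma-g)_+^2$.*

*(c) Token $x$ of variable block $\alpha$ projects onto $\mathcal U$ as $\sqrt{r\kappa\mu_0}\,x_1v_\alpha$. No word embedding has a longer projection. The embeddings of the gauge are orthogonal to $\mathcal U$.*

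*Proof.* Call a unit vector *fresh* if it is orthogonal to $\mathcal U$ and to all vectors chosen before it. We use (3), with columns $2,\dots,32$ of every frame fresh. At most 32 dimensions per block will be used. It remains to choose the first columns.

For variable block $\alpha$, take $v_\alpha$. For a gauge on blocks $\alpha,\alpha'$, take $(U_\alpha e_{32}+U_{\alpha'}e_{32})/\sqrt2$. For a probe, put

$$f=v_\alpha+\eta U_\alpha e_i,\qquad f'=\sigma v_{\alpha'}+\eta'U_{\alpha'}e_{i'},\qquad p=\frac{\beta(f+f')}{2+g}. \tag{6}$$

Then $\theta:=\|p\|^2=(2+\gamma)/(2+g)\le5/2$. There are two cases.

- If $g\ge\gamma$, take $p$ plus $\sqrt{1-\theta}$ times a fresh vector.
- If $g<\gamma$, use $p$ as the first column for the contexts and $p/\theta$ for the tokens. The diagonal block is still $rB$, and $\Phi$ increases by $\frac12r\mu\omega(\theta+\theta^{-1}-2)\le r\mu_0\omega(\gamma-g)^2$.

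This proves (b) and (c).

For (a), we compute the logits between different blocks, divided by $r$. Recall that $\frac12\le\beta^2\le\frac32$.

- A variable token and a variable context give at most $1$.
- A probe or gauge token and a variable context give at most $(\beta/8)\sqrt8<1$.
- A probe or gauge token and a probe or gauge context give at most $\sqrt3\sqrt{5/2}<3$.
- A variable token and a gauge context give $8y_1x_{32}$ in the two chosen blocks, and $0$ elsewhere.

Finally, token $x$ of variable block $\alpha''$ and a probe context of type $y$ give

$$\frac{8y_1}{2+g}\,\langle U_{\alpha''}x,\ f+f'\rangle.$$

For $\alpha''=\alpha$ the inner product is $(1+g)x_1+\eta x_i$. For $\alpha''=\alpha'$ it is $(1+g)\sigma x_1+\eta'x_{i'}$. In both cases the logit is $8$ on the added tokens, and at most $8|g|/(2+g)\le16/3$ on the others. For any other $\alpha''$, the inner product has absolute value at most

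$$\|v_\alpha+\sigma v_{\alpha'}\|=\sqrt{2+2g}\le(2+g)/\sqrt2 .$$

So the logit is at most $4\sqrt2<5.7$. ∎

Now let $(W,H)$ be a balanced factorization of some $L\in\mathcal K$. Each $L_\alpha$ is feasible for its own block, so Lemma 1(i) gives

$$\|L\|_*=\sum_\alpha\Phi(W_\alpha,H_\alpha)\ge\sum_\alpha\|L_\alpha\|_*\ge16\omega\sum_{\rm blocks}\mu. \tag{7}$$

Apply Lemma 3 with $r=1/2$ to any solution of the system. The resulting logits are feasible, and $\Phi$ is at most the right side of (7). This determines OPT. It also shows that the factorization is balanced and realizes the given solution.

Conversely, if $L\in\mathcal M$, then (7) is tight. So every block is placed at scale $1/2$ with some frame. Put $v_\alpha=U_\alpha e_1$, which is the normalized difference in the proposition.

Consider a probe with frame $U$, and define $f,f'$ as in (6). For every type with $y_1=1$ and every token $x$ added to it from block $\alpha$, equality of the in-support logits reads $\langle U_\alpha x,Uy\rangle=\beta$. Averaging over these $x$ and $y$ gives $\langle f,Ue_1\rangle=\beta$. Likewise $\langle f',Ue_1\rangle=\beta$. Hence

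$$4+2\gamma=4\beta^2\le\|f+f'\|^2=4+2\langle f,f'\rangle .$$

Averaging over the four choices of $(\eta,\eta')$ gives $\langle v_\alpha,\sigma v_{\alpha'}\rangle\ge\gamma$. ∎

### A.3 Proof of Lemma 2

In a solution, the vector $\frac45a_i-\frac35a_{i-1}$ has norm at most $1$ and inner product at least $1$ with $b_i$. So it equals $b_i$. We have $u_0=a_0$. If $u_{i-1}=a_{i-1}$, then $\frac45\le\langle u_i,b_i\rangle\le\frac45\langle u_i,a_i\rangle$, so $u_i=a_i$.

For the approximate solutions, take $a_{-1},\dots,a_{k+1}$ orthonormal and set

$$b_i=\tfrac45a_i-\tfrac35a_{i-1},\qquad s_i=s^{2^{k-i}},\qquad u_i=\frac{a_i+s_ia_{i+1}-s_i^2a_{i-1}}{\sqrt{1+s_i^2+s_i^4}} .$$

Since $s_{i-1}=s_i^2$, we have $\langle u_{i-1},u_i\rangle=0$. Since $(1+\frac34s_i^2)^2\ge1+s_i^2+s_i^4$ for $s_i\le1$, we have $\langle u_i,b_i\rangle\ge\frac45$. The other constraints in (4) hold with equality.

Finally, $s_i^2/4\le1-\langle u_i,a_i\rangle\le s_i^2$. The cases $i=0$ and $i=k$ give the two stated bounds. Taking $s=0$ gives an exact solution. ∎

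### A.4 Basic estimates on the regularization path

**Lemma 4.** *Consider any training set. Let $N=V+n$ and $\lambda\le1/(2n)$, and let $q_j$ be the softmax of column $j$ of $L_\lambda$.*

*(a) $|q_{zj}/\hat p_{zj}-1|\le n\lambda$ for $z\in\mathcal S_j$.*

*(b) $\|L_\lambda\|_*\le R\cdot{\rm OPT}+N$.*

*(c) Some $L'\in\mathcal K$ satisfies $\|L_\lambda/R-L'\|_*\le4N^2/R$.*

*Proof.* Optimality gives $\|\nabla E(L_\lambda)\|_{\rm op}\le n\lambda$. So $|n_jq_{zj}-n_{zj}|\le n\lambda$ for all $z,j$, which proves (a).

It follows that $n_jq_{zj}\in[\frac12,n]$ on the support and $n_jq_{zj}\le n\lambda$ off it. Thus the in-support logits of a column differ by at most $\log 2n$, and they exceed the off-support logits by at least $R-\log2n$. Raise them all to their maximum plus $\log2n$. The result lies in $R\mathcal K$, and at most $n$ entries have changed, each by at most $2\log2n$. This proves (c).

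For (b), let $L_1$ equal $\log n_{zj}$ on the supports and $0$ elsewhere. Then $\|L_1\|_*\le n$ and $E(L_1+RL^{\rm mm})\le nVe^{-R}=nV\lambda$. Comparing objective values with those of $L_\lambda$ gives (b). ∎

### A.5 Proof of Theorem 1

In this subsection all implied constants are absolute. The size bounds follow from the construction. Statement (i) follows from Proposition 2 and Lemma 2, because NTP-SVM ignores the counts.

Let $\lambda\le n^{-C}$ with $C$ large. Put $\Lambda=n\lambda$ and define $r$ by (2). Then

$$\Lambda=\Theta(e^{-2r}),\qquad 2r=R-\log n+O(1),\qquad R/4\le r\le R.$$

Let $B_\alpha$ be the matrix $B$ of block $\alpha$, and define

$$J_0=\sum_\alpha\big(E_\alpha(rB_\alpha)+\Lambda\|rB_\alpha\|_*\big).$$

**Step 1: A lower bound on the objective.** Apply the chain rule for KL divergence to each context, conditioning on the token lying in the context's own block. This gives $E(L)\ge\sum_\alpha E_\alpha(L_\alpha)$. Hence

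$$J(W,H)\ge\sum_\alpha\big(E_\alpha(W_\alpha H_\alpha)+\Lambda\Phi(W_\alpha,H_\alpha)\big).$$

Contexts $j^*$ and $j^\circ$ have identical counts inside the gauge. In the gauge's term, replace both of their embeddings by their average. By convexity its loss does not increase, and $\Phi$ drops by $\frac14\|h_{j^*}-h_{j^\circ}\|^2$. Fact 1 and Lemma 1(ii) now give, for all $W,H$,

$$J(W,H)\ge J_0+\tfrac\Lambda4\|h_{j^*}-h_{j^\circ}\|^2. \tag{8}$$

**Step 2: A competitor.** Set $s^2=r^{-2^{-k}}$ and apply Lemma 3 to the vectors of Lemma 2. Only one constraint is violated, by at most $s^{2^{k+1}}=1/r$. Then add to $h_{j^*}$ the vector

$$\Delta=\frac{2\log2}{\sqrt{r\kappa\mu_0}}\cdot\frac{u_k-a_k}{\|u_k-a_k\|^2}.$$

By Lemma 3(c), the logits of $j^*$ change as follows.

- In the block of $u_k$ they change by $x_1\log2$.
- In the block of $a_k$ they change by $-x_1\log2$.
- In the gauge they do not change.
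- Elsewhere they change by at most $2/s\le2r^{1/4}\le0.1r$.

So every context has exactly the right log-odds on its support, and all off-support logits outside the diagonal blocks are at most $5.8r$. Since $\Delta\perp h_{j^*}$, Lemma 3(b) gives

$$\Phi\le\sum_\alpha\|rB_\alpha\|_*+O(1/r)+\tfrac12\|\Delta\|^2=\sum_\alpha\|rB_\alpha\|_*+O\big(1/(rs^2)\big). \tag{9}$$

To bound the loss, fix a context in a block $\alpha$ with parameter $\mu$, and give each token the weight $\exp(\text{logit}-8r)$. The in-support tokens of the block have total weight $m_0=2^{24}$. Its other tokens have total weight $m_0\tau$, where $\tau=(1+e^{-2r})^8-1$. Let $m_1$ be the total weight of the added tokens. All remaining tokens have total weight $\zeta\le Ve^{-2.2r}$.

The context's contribution to $E$ is

$$\frac M\mu(m_0+m_1)\log\Big(1+\frac{m_0\tau+\zeta}{m_0+m_1}\Big)\le\frac M\mu(m_0\tau+\zeta).$$

Its contribution to $E_\alpha(rB_\alpha)$ is $\frac M\mu m_0\log(1+\tau)\ge\frac M\mu m_0(\tau-\tau^2/2)$. Summing over contexts and using $m,V\le n$,

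$$E\le\sum_\alpha E_\alpha(rB_\alpha)+O(n^2e^{-2.2r}). \tag{10}$$

For $C$ large, the last term is at most $\Lambda/r$. By (9) and (10), the competitor has $J\le J_0+O(\Lambda/(rs^2))$. Combined with (8), this shows that the minimizer satisfies

$$\|h_{j^*}-h_{j^\circ}\|^2=O\big(1/(rs^2)\big). \tag{11}$$

**Step 3: The words must move.** Let $\xi=e_{z_1}-e_{z_2}-e_{z_3}+e_{z_4}$. All four tokens lie in the common support of $j^*$ and $j^\circ$. The signed sum of their log-frequencies is $4\log2$ for $j^*$ and $0$ for $j^\circ$. The entries of $\xi$ sum to zero, so Lemma 4(a) gives

$$\langle W_\lambda^\top\xi,\ h_{j^*}-h_{j^\circ}\rangle=4\log2+O(n\lambda)\ge2 .$$

By Cauchy–Schwarz and (11),

$$\|W_\lambda^\top\xi\|^2=\Omega(rs^2)=\Omega\big(R^{1-2^{-k}}\big).$$

Lemma 4(b) and Proposition 2 give $\|W_\lambda\|^2=\|L_\lambda\|_*=O(RV)$. This proves (ii).

For (iii), let $G=W_\lambda W_\lambda^\top=(L_\lambda L_\lambda^\top)^{1/2}$. We have $\|\xi\|=2$, and $\xi^\top L^{\rm mm}=0$ by (i). So for every $t$,

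$$\|L_\lambda-tL^{\rm mm}\|\ge\tfrac12\|L_\lambda^\top\xi\|=\tfrac12\|G\xi\|\ge\tfrac14\xi^\top G\xi=\Omega\big(R^{1-2^{-k}}\big).$$

Dividing by $\|L_\lambda\|_*$ gives the bound on ${\rm err}(\lambda)$. Only column $j^*$ of $L^{\rm in}$ is nonzero, so $\|L^{\rm in}\|=O(1)$. Since $R^{1-2^{-k}}\ge\sqrt R$, enlarging $C$ absorbs this term and gives the bound on the remainder. ∎

### A.6 Proof of Theorem 2

We use Hoffman's (1952) bound: the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. The next lemma is a polyhedral form of Sturm's (2000) error bound. We include a proof for completeness.

**Lemma 5.** *Let $\mathcal P$ be a polyhedron of symmetric $q\times q$ matrices, and suppose $\mathcal P_+=\{X\in\mathcal P:X\succeq0\}$ is nonempty. For $G\succeq0$ in a bounded set,*

$${\rm dist}(G,\mathcal P_+)=O\big({\rm dist}(G,\mathcal P)^{2^{-q}}\big).$$

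*Proof.* We use induction on $q$, the case $q=0$ being trivial. We may assume $\varepsilon={\rm dist}(G,\mathcal P)\le1$.

Suppose $\mathcal P$ contains a positive definite matrix. Mixing it, with weight $O(\varepsilon)$, into the point of $\mathcal P$ nearest to $G$ gives a point of $\mathcal P_+$ within $O(\varepsilon)$ of $G$.

Otherwise, separating $\mathcal P$ from the positive definite cone gives a nonzero $Z\succeq0$ with $\langle Z,X\rangle\le0$ on $\mathcal P$. Let $v$ be a unit eigenvector of $Z$ with positive eigenvalue. Then $\mathcal P_+\subseteq\mathcal P':=\{X\in\mathcal P:Xv=0\}$. Also $v^\top Gv=O(\varepsilon)$, so $\|Gv\|=O(\sqrt\varepsilon)$. The compression of $G$ to $v^\perp$ is positive semidefinite and within $O(\sqrt\varepsilon)$ of $G$. By Hoffman's bound it is within $O(\sqrt\varepsilon)$ of $\mathcal P'$. Apply the induction hypothesis on $v^\perp$. ∎

**Lemma 6.** *Fix a training set. If $L\in\mathcal K$ and $\|L\|_*\le{\rm OPT}+\varepsilon$ with $\varepsilon\le1$, then ${\rm dist}(L,\mathcal M)=O(\varepsilon^{2^{-V-1}})$.*

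*Proof.* Separating $\mathcal K$ from the open nuclear-norm ball of radius OPT gives a matrix $A$ with $\|A\|_{\rm op}=1$ and $\langle A,\cdot\rangle\ge{\rm OPT}$ on $\mathcal K$. For a balanced factorization $L=WH$,

$$\|H-W^\top A\|^2\le2\|L\|_*-2\langle A,L\rangle\le2\varepsilon .$$

So $G=WW^\top$ satisfies $\|GA-L\|=O(\sqrt\varepsilon)$ and $\operatorname{tr}G\le{\rm OPT}+\varepsilon$.

Let $\mathcal P=\{X=X^\top:XA\in\mathcal K,\ \operatorname{tr}X\le{\rm OPT}\}$. The case $\varepsilon=0$ shows that $\mathcal P_+\ne\emptyset$. Hoffman's bound and Lemma 5 give $X\in\mathcal P_+$ with $\|X-G\|=O(\varepsilon^{2^{-V-1}})$. Finally, $\|XA\|_*\le\operatorname{tr}X\le{\rm OPT}$, so $XA\in\mathcal M$. ∎

Every feasible matrix has an entry of absolute value at least $\frac12$, so ${\rm OPT}\ge\frac12$. The triangle inequality then gives, for all $t>0$ and all $L'$,

$${\rm err}(\lambda)\le4\|L_\lambda/t-L'\|_*+4\sqrt V\,{\rm dist}(L',\mathcal M). \tag{12}$$

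Take $t=R$ and $L'$ from Lemma 4(c). Then $\|L'\|_*\le{\rm OPT}+5N^2/R$.

**Statement (i)** follows from (12) and Lemma 6.

**Statement (ii).** We use effective quantifier elimination (Basu et al., 2006, Theorem 14.16). Consider a formula over the reals with one free variable, two quantifier blocks of sizes $k_1,k_2$, and integer polynomials of degree at most four with coefficients of at most $\tau$ bits. It is equivalent to a quantifier-free formula whose polynomials have integer coefficients of at most $\tau2^{O(k_1k_2)}$ bits.

Let $D=\lceil8\sqrt V/\delta\rceil$. Let $\mathcal E$ be the set of $\varepsilon$ for which some $L\in\mathcal K$ has $\|L\|_*\le{\rm OPT}+\varepsilon$ and ${\rm dist}(L,\mathcal M)\ge1/D$. By Fact 1 with $d=V$, membership in $\mathcal E$ says that there exist $W,H,W_0,H_0$ such that, for all $W_1,H_1$:

- $WH\in\mathcal K$, $W_0H_0\in\mathcal K$, and $\Phi(W,H)\le\Phi(W_0,H_0)+\varepsilon$;
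- if $W_1H_1\in\mathcal K$, then $\Phi(W_1,H_1)\ge\Phi(W_0,H_0)$, and equality implies $D^2\|WH-W_1H_1\|^2\ge1$.

Both quantifier blocks have $O(N^2)$ variables. If $\mathcal E$ is nonempty, its infimum $\varepsilon_0$ is positive by compactness. As a boundary point of $\mathcal E$, it is a root of a nonzero integer polynomial with coefficients of $2^{O(N^4)}\log D$ bits. Cauchy's root bound gives $\varepsilon_0\ge D^{-2^{O(N^4)}}$.

For $C$ large, the hypothesis on $R$ therefore gives $\lambda\le1/(2n)$, $5N^2/R\notin\mathcal E$ and $16N^2/R\le\delta/2$. Hence ${\rm dist}(L',\mathcal M)<1/D$, and (12) gives ${\rm err}(\lambda)\le\delta$. ∎

### A.7 Proof of Proposition 1

Now $j^*$ has the counts of $j^\circ$, and implied constants may depend on $k$. Keep $r$, $\Lambda$ and $J_0$ from A.5. The competitor with $s=0$ and no perturbation $\Delta$ shows, by (10), that $J(W_\lambda,H_\lambda)-J_0=O(\lambda^{1.1})$.

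Write $L=L_\lambda$. For context $j$ in block $\alpha$, let $q_j$ and $q_j^*$ be the softmaxes of its columns in $L_\alpha$ and $rB_\alpha$. Let $\zeta_j$ be the probability that the full model gives to off-support tokens outside block $\alpha$. The KL chain rule gives $E(L)\ge\sum_jn_j\zeta_j+\sum_\alpha E_\alpha(L_\alpha)$. Expanding each $E_\alpha$ around $rB_\alpha$, with the gradient computed in A.1, gives

$$\begin{aligned}J-J_0\ \ge\ &\sum_jn_j\zeta_j+\Lambda\Big(\|L\|_*-\sum_\alpha\|L_\alpha\|_*\Big)\\&+\sum_\alpha\frac{2^{24}M}{\mu_\alpha}\sum_{j\in\alpha}{\rm KL}(q_j^*\|q_j)+\Lambda\sum_\alpha\big(\|L_\alpha\|_*-\langle A_r,L_\alpha\rangle\big).\end{aligned}$$

Each term is nonnegative, so each is $O(\lambda^{1.1})$. Since ${\rm KL}(q^*\|q)\ge\sum_x(\sqrt{q_x^*}-\sqrt{q_x})^2$, we obtain two facts.

- If $\langle x,y_j\rangle\ge6$, then $q^*_{xj}=\Omega(\lambda)$, so $q_{xj}/q^*_{xj}=1+O(\lambda^{0.05})$. On these tokens $L_\alpha$ agrees with $rB_\alpha$, up to column shifts and an error $O(\lambda^{0.05})$.
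- Every other off-support token has probability $O(\lambda^{1.1})$. Its margin is at least $1.1R-O(1)$, which exceeds $2r$ for small $\lambda$.

By Lemma 4(a), the in-support logits of each column agree up to $O(\lambda)$. So $L$ is within $O(\lambda^{0.05})$ of $2r\mathcal K$.

The matrix $A$ of A.1 has zero column sums and vanishes where $\langle x,y_j\rangle<6$. Moreover $A_r=A+O(\lambda)$ and $\|L\|=O(R)$. Hence $\langle A_r,L_\alpha\rangle=\|rB_\alpha\|_*+O(\lambda^{0.05})$. The two terms multiplied by $\Lambda$ then give

$$\|L\|_*\le2r\,{\rm OPT}+O(\lambda^{0.05}).$$

Lemma 6 and (12) with $t=2r$ complete the proof. ∎

### A.8 Proof of Theorem 3

By Proposition 2, it suffices to find a system whose solution Gram matrices map linearly onto $\mathcal C$. We may ignore the limit of 30 occurrences, because an unknown can be replaced by a chain of copies tied by constraints with $\gamma=1$.

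Two operations are available. An equality $\langle v,v'\rangle=\gamma$ with rational $|\gamma|\le4/5$ is a pair of constraints. Also, if unknowns $v_t$ are constrained to be orthonormal and $\sum_t\gamma_t^2=1$, then the equalities $\langle v,v_t\rangle=\gamma_t$ force a new unknown $v$ to equal $\sum_t\gamma_tv_t$.

Rescale $\mathcal C$ by a rational factor so that its diagonal entries are at most $1$. For unit vectors $v_i^\pm$, the midpoints $(v_i^++v_i^-)/2$ range over all vectors of norm at most $1$. Their Gram matrix depends linearly on that of the $v_i^\pm$. So it remains to impose rational linear equations on inner products of unknowns.

Clear denominators, write $1=\langle v,v\rangle$, and repeat terms. Each equation then has the form

$$\sum_{t=1}^{q^2}\sigma_t\langle x_t,y_t\rangle=0,\qquad q\ge2,\quad\sigma_t\in\{\pm1\},$$

where $x_t,y_t$ are unknowns. For each $t$ add unknowns $x'_t,y'_t$. Constrain them to be orthogonal to $x_t,y_t$, and to $x'_{t'},y'_{t'}$ for all $t'\ne t$. Using the two operations, impose

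$$\big\langle\tfrac35x_t+\tfrac45x'_t,\ \tfrac45y_t-\tfrac35y'_t\big\rangle=0\quad\text{for all }t,\qquad \Big\langle\tfrac1q\sum_t\sigma_tx'_t,\ \tfrac1q\sum_ty'_t\Big\rangle=0.$$

The first condition says $\langle x'_t,y'_t\rangle=\langle x_t,y_t\rangle$, and the second is then the required equation. Conversely, any solution of the equation extends to the new unknowns, by copying each pair $(x_t,y_t)$ into its own new orthogonal plane. ∎
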